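# From External to Swap Regret by a Stopped Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Mansour (2007) showed how to combine $N$ external-regret algorithms into one whose swap regret is at most the sum of their regrets. Their construction computes a stationary distribution at every step and divides each loss vector among the algorithms. Bandit feedback requires a separate, longer argument.

We give a proof based on one telescoping sum. Follow the algorithms' recommendations from action to action, stop at a uniformly random time, and update only the algorithm reached. This gives the reduction, up to an arbitrarily small additive term, with no fixed point and no division of losses. The same argument handles bandit feedback.

Averaging and taking a limit removes the additive term and yields the original theorem in full. That limit, however, is the original algorithm. We claim a simplification of the reduction with its $O(\cdot)$ rates, but not of the exact full-information inequality on its own.

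## 1. Introduction

Suppose we must repeatedly choose one of $N$ actions, and we hire an adviser for each. Adviser $i$ studies the days on which we played $i$ and tells us what to play instead. If she has low *external regret*, her advice on those days is nearly as good as any fixed replacement for $i$. We want low *swap regret*, meaning that no system of fixed replacements would have helped much. It is therefore enough that taking the advice would not have helped much.

The difficulty is that the advice is circular. If adviser $i$ sends us to $j$, then adviser $j$ may send us somewhere else. The usual remedy is to solve for a distribution that the advice leaves unchanged. But losses lie in $[0,1]$, so $m$ successive referrals improve the loss by at most $1$ in total. If we stop at a random point of the chain, the next referral is worth at most $1/m$ in expectation. This observation is the whole proof.

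The main theorem of Blum and Mansour (2007), cited below as BM, is their Theorem 5: algorithms with external regrets $R_1,\dots,R_N$ yield an efficient algorithm with swap regret at most $\sum_i R_i$. Their Corollary 7 derives the rate $O(\sqrt{TN\log N})$ over $T$ steps, and their Theorem 11 is the bandit version. We prove all three without using any result of BM.

The stopped walk gives the bound $\sum_i R_i+T/m$ in expectation (Theorem 4), and it removes three ingredients.

- No stationary distribution is computed, or even shown to exist.
- The rate $O(\sqrt{TN\log N})$ needs no small-loss bound for the base algorithms, because they partition the time steps.
- In the bandit model the base algorithms receive ordinary feedback, so the reweighted gains and the special hypothesis of BM are unnecessary.

We fall short in one respect. Our proof of the exact, deterministic bound $\sum_i R_i$ (Theorem 6) is complete, but it is not simpler than BM's. Claim 8 shows that a natural class of reductions cannot reach that bound without a stationary distribution.

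**Related work.** The use of one algorithm per action, and the decomposition of swap regret by action, are due to BM. Their proof remains the standard one (see Hartline, 2026) and was generalized by Gordon et al. (2008).

Two later works are closest to ours. Ito (2020) updates a single randomly chosen copy at each step and thereby treats both feedback models, but he draws that copy from a stationary distribution. Zhang et al. (2024) replace fixed points in regret minimization by averages of iterates, using the classical Krylov–Bogolyubov telescoping argument. Claim 3 is that argument, and Theorem 6 with finite $m$ is an instance of their method. Updating only the regrets of the action played goes back at least to Hart and Mas-Colell (2000). Our contribution is the combination of these ideas into a reduction that only samples from its base algorithms. We are not aware of an earlier account of it.

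Dagan et al. (2023) and Peng and Rubinstein (2023) also avoid fixed points. Their reductions need a number of steps exponential in $1/\epsilon$ to reach average regret $\epsilon$, so they do not give the rates considered here.

## 2. Model and Preliminaries

There are $N\ge2$ actions and $T$ time steps. At step $t$ an online algorithm $H$ draws an action $a^t$ from a distribution $p^t$, and the adversary sets a loss vector $\ell^t\in[0,1]^N$. The adversary may know $p^t$ and the entire past, but not the random choices made at step $t$. With *full information*, $H$ then sees $\ell^t$. With *partial information*, it sees only $\ell^t_{a^t}$.

Swap regret can be measured on the distributions or on the actions played:

$$
S=\max_F\sum_{t}\sum_i p_i^t\big(\ell_i^t-\ell^t_{F(i)}\big),
\qquad
\hat S=\max_F\sum_{t}\big(\ell^t_{a^t}-\ell^t_{F(a^t)}\big).
$$

Here $F$ ranges over all maps from $\{1,\dots,N\}$ to itself. BM state their full-information upper bounds for $S$ and their lower bounds for $E[\hat S]$.

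A base algorithm maps the feedback it has received so far to a distribution $q^t$ over actions. Drawing samples from $q^t$ does not change its state.

**Definition 1** *The external regret of an algorithm on loss vectors $c^1,\dots,c^T\in[0,1]^N$ is $\sum_t q^t\cdot c^t-\min_r\sum_t c_r^t$. The algorithm has regret bound $R(L,T,N)$ if this quantity is at most $R(L,T,N)$ whenever $\min_r\sum_t c^t_r\le L$.*

The reduction treats the base algorithms as black boxes. To obtain explicit constants we use the standard analysis of exponential weights (Littlestone and Warmuth, 1994; Freund and Schapire, 1997).

**Lemma 2** *Let $\eta>0$, let the vectors $c^t$ be nonnegative, and let $q_a^t$ be proportional to $\exp(-\eta\sum_{s<t}c_a^s)$. For every action $r$,*

$$
\sum_t \big(q^t\cdot c^t-c_r^t\big)\le\frac{\ln N}{\eta}+\frac\eta2\sum_t\sum_a q_a^t(c_a^t)^2 .
$$

**Proof** Let $W^t$ be the normalizing sum at step $t$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\ln(1+y)\le y$,

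$$
\ln (W^{t+1}/W^t)\le-\eta\, q^t\cdot c^t+\frac{\eta^2}2\sum_a q_a^t(c_a^t)^2 .
$$

Sum over $t$, and use $W^1=N$ and $W^{T+1}\ge\exp(-\eta\sum_t c_r^t)$. ■

## 3. Reducing external to swap regret by a stopped walk

We are given algorithms $A_1,\dots,A_N$ and an integer $m\ge1$. Let $q_i^t$ be the distribution of $A_i$ at step $t$. Start a walk at $v_0=1$, and obtain $v_{k+1}$ as a fresh sample from $q^t_{v_k}$. Independently choose $K$ uniformly from $\{0,\dots,m-1\}$, and set

$$
i^t=v_K,\qquad j^t=v_{K+1}.
$$

Given $i^t$, the action $j^t$ has distribution $q^t_{i^t}$. Write $E_t$ for expectation over the random choices of step $t$, with the past and $\ell^t$ held fixed.

**Claim 3** *If a function $g$ on the actions takes values in an interval of length $1$, then $\big|E_t[g(i^t)-g(j^t)]\big|\le1/m$.*

**Proof** The expectation equals $\frac1m\sum_{k=0}^{m-1}E_t[g(v_k)-g(v_{k+1})]=\frac1mE_t[g(v_0)-g(v_m)]$. ■

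The algorithm WALK **plays $i^t$ and gives $\ell^t$ to $A_{i^t}$ alone.** The other algorithms may skip the step. If they require a fixed horizon, they receive the zero vector instead.

Let $\mathcal T_i$ be the set of steps at which $i$ is played, and let $T_i=|\mathcal T_i|$. Under either convention, the external regret of $A_i$ is

$$
\rho_i=\sum_{t\in\mathcal T_i}q_i^t\cdot\ell^t-\min_r\sum_{t\in\mathcal T_i}\ell_r^t .
$$

The best swap function chooses each $F(i)$ separately, so

$$
\hat S=\sum_i\Big(\sum_{t\in\mathcal T_i}\ell_i^t-\min_r\sum_{t\in\mathcal T_i}\ell_r^t\Big)
=\sum_i\rho_i+\sum_t\big(\ell^t_{i^t}-q^t_{i^t}\cdot\ell^t\big). \tag{1}
$$

The $t$-th term of the last sum has conditional expectation $E_t[\ell^t_{i^t}-\ell^t_{j^t}]$, which is at most $1/m$ by Claim 3. This establishes the reduction.

**Theorem 4** *For any base algorithms and any adversary, WALK satisfies*

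$$
E[\hat S]\le\sum_{i=1}^N E[\rho_i]+\frac Tm .
$$

Suppose $A_i$ has regret bound $R_i$, idle algorithms receive zero vectors, and some action has total loss at most $L$. Each $A_i$ sees losses no larger than the true ones, so $\rho_i\le R_i(L,T,N)$. Taking $m=\lceil T/\epsilon\rceil$ gives $E[\hat S]\le\sum_iR_i(L,T,N)+\epsilon$.

For the rate, let idle algorithms skip the step, and note that $\sum_iT_i=T$. If $\rho_i\le C\sqrt{T_i\ln N}$, then $\sum_i\rho_i\le C\sqrt{TN\ln N}$ by Cauchy–Schwarz. Alternatively, Lemma 2 gives $\rho_i\le(\ln N)/\eta+\eta T_i/2$, and these bounds sum to $\sqrt{2TN\ln N}$ when $\eta=\sqrt{2N\ln N/T}$.

**Corollary 5** *With exponential weights as the $A_i$ and $m=\lceil\sqrt{T/N}\rceil$, WALK uses at most $\sqrt{T/N}$ samples from the base algorithms and one update per step, and*

$$
E[\hat S]\le\sqrt{2TN\ln N}+\sqrt{TN}.
$$

### The exact bound

To remove the randomness, replace each step of WALK by its average. Output the distribution $p^t$ of $i^t$, and give every $A_i$ its expected feedback $p_i^t\ell^t$. Explicitly, $p^t=\frac1m\sum_{k<m}e_1(Q^t)^k$, where $Q^t$ is the matrix with rows $q_i^t$ and $e_1$ is the first unit row vector. The external regret of $A_i$ is now

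$$
\rho_i=\sum_t p_i^t\,q_i^t\cdot\ell^t-\min_r\sum_tp_i^t\ell_r^t,
$$

and (1) becomes

$$
S=\sum_t p^t\cdot\ell^t-\sum_i\min_r\sum_tp_i^t\ell_r^t
=\sum_i\rho_i+\sum_t(p^t-p^tQ^t)\cdot\ell^t. \tag{2}
$$

Since $p^tQ^t$ is the distribution of $j^t$, Claim 3 bounds each term of the last sum by $1/m$.

To remove that term, fix $Q^t$ and let $m\to\infty$. The simplex is compact, so the distributions of $i^t$ have a limit point $p$. Claim 3, applied to indicator functions, shows that $p=pQ^t$. Thus the linear system $p=pQ^t$, $p\ge0$, $\sum_ip_i=1$ is feasible, and linear programming finds a solution in polynomial time.

By "$m=\infty$" we mean that any such solution is used as the distribution of $i^t$. Then $i^t$ and $j^t$ have the same distribution, and Claim 3 holds with $1/m=0$. The averaged algorithm with $m=\infty$ is the algorithm of BM.

Finally, $0\le p_i^t\ell^t\le\ell^t$ coordinatewise, so again $\rho_i\le R_i(L,T,N)$. We obtain BM's Theorem 5.

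**Theorem 6** *Let $A_i$ have regret bound $R_i$, and suppose some action has total loss at most $L$. The averaged algorithm satisfies $S\le\sum_iR_i(L,T,N)+T/m$. In particular, for $m=\infty$,*

$$
S\le\sum_{i=1}^N R_i(L,T,N).
$$

For exponential weights, Lemma 2 and $\sum_i(p_i^t)^2\le1$ give $\sum_i\rho_i\le (N\ln N)/\eta+\eta T/2$, and we choose $\eta$ as before.

More generally, suppose $\rho_i=O(\sqrt{L_i\log N}+\log N)$, where $L_i=\min_r\sum_tp_i^t\ell_r^t$. Since $\sum_iL_i\le T$, Cauchy–Schwarz gives $\sum_i\rho_i=O(\sqrt{TN\log N}+N\log N)$. The first term dominates when $T\ge N\log N$, and otherwise $S\le T\le\sqrt{TN\log N}$. This is BM's Corollary 7.

**Corollary 7** *With $m=\infty$ and either kind of base algorithm, $S=O(\sqrt{TN\log N})$.*

The return of the stationary distribution cannot be avoided if losses are divided in this way.

**Claim 8** *Suppose a deterministic algorithm gives $A_i$ the vector $p_i^t\ell^t$ and guarantees $S\le\sum_i\rho_i$ on every loss sequence. Then $p^t=p^tQ^t$ at every step.*

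**Proof** Identity (2) holds for any choice of the $p^t$. Suppose that on some sequence $t$ is the first step with $p^t\ne p^tQ^t$. The coordinates of $p^t-p^tQ^t$ sum to zero, so one of them is positive. Let $\ell^t$ be the indicator of that coordinate, and let all later losses be zero. Then (2) gives $S>\sum_i\rho_i$. ■

## 4. The stopped walk in the partial information model

A bandit algorithm must be told the loss of an action that it drew itself. We therefore take one more step along the walk and play $j^t$.

After $i^t$ is determined, each $A_i$ draws a fresh action $k_i^t$ from $q_i^t$. We play $j^t=k^t_{i^t}$ and report its loss to $A_{i^t}$. Every other algorithm is told that its action had loss $0$.

Thus $A_i$ faces the vector $c_i^t$, equal to $\ell^t$ if $i^t=i$ and to zero otherwise. This vector is fixed before $k_i^t$ is drawn, so $A_i$ is playing an ordinary bandit game against an adaptive adversary. Its regret against action $r$ is

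$$
\rho_i(r)=\sum_t\big(c^t_{i,k_i^t}-c^t_{i,r}\big)=\sum_{t:\,i^t=i}\big(\ell^t_{j^t}-\ell^t_r\big).
$$

For any fixed $F$,

$$
\sum_t\big(\ell^t_{j^t}-\ell^t_{F(j^t)}\big)=\sum_i\rho_i(F(i))+\sum_t\big(\ell^t_{F(i^t)}-\ell^t_{F(j^t)}\big).
$$

Applying Claim 3 with $g(a)=\ell^t_{F(a)}$ proves the following.

**Theorem 9** *For any bandit algorithms $A_i$, any $m\le\infty$ and any $F$, the actions $a^t=j^t$ satisfy*

$$
E\Big[\sum_t\big(\ell^t_{a^t}-\ell^t_{F(a^t)}\big)\Big]\le\sum_{i=1}^N\max_rE[\rho_i(r)]+\frac Tm .
$$

As in BM's bandit theorem, $F$ is fixed outside the expectation. The next corollary gives the rate $O(N\sqrt{T\log N})$ of Stoltz (2005), which is smaller than BM's by a factor of $\sqrt N$.

**Corollary 10** *For suitable efficient $A_i$ and $m=\lceil\sqrt T\rceil$, the bound in Theorem 9 is at most $N\sqrt{2T\ln N}+\sqrt T$.*

**Proof** We use the loss version of Exp3 (Auer et al., 2002). Dropping the indices $i$ and $t$, each algorithm runs exponential weights on the vector $\hat c$ that equals $c_k/q_k$ at the drawn action $k$ and zero elsewhere. Then $q\cdot\hat c=c_k$. Over the draw of $k$, we have $E[\hat c_r]=c_r$ and $E[\sum_aq_a\hat c_a^2]=\sum_ac_a^2$. The last sum is at most $N$ for $A_{i^t}$ and is zero for the other algorithms. Lemma 2 therefore gives

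$$
\sum_i\max_rE[\rho_i(r)]\le \frac{N\ln N}\eta+\frac{\eta NT}2 .
$$

Take $\eta=\sqrt{2\ln N/T}$. ■

It remains to recover BM's Theorem 11 in its stated form, which uses benefits $b^t_a=1-\ell^t_a$. Its hypothesis is that each base algorithm, run with parameter $\gamma\in(0,1]$ on any gains $g^t\in[0,1]^N$ and actions $k^t$, satisfies for every $r$

$$
\sum_tg^t_{k^t}\ge(1-\gamma)\sum_tX_r^t-\frac{N\ln N}\gamma-\frac\gamma N\sum_t\sum_aX_a^t . \tag{3}
$$

Here the $q_a^t$ are positive, and $X_a^t$ equals $g_a^t/q_a^t$ if $a=k^t$ and zero otherwise.

**Corollary 11** *Suppose the $A_i$ satisfy (3), $m=\infty$, and $B>0$ bounds $E[\sum_tp_i^tb_a^t]$ for all $i$ and $a$. With $\gamma=\min\{1,\sqrt{(N\ln N)/B}\}$, the reduction run on benefits has expected regret at most $3N\sqrt{BN\ln N}$ against every $F$.*

**Proof** The proof of Theorem 9 applies equally to the losses $-b^t\in[-1,0]^N$, and this shift does not change swap regret. Algorithm $A_i$ then sees gains $b^t$ when $i^t=i$, which has probability $p_i^t$, and zero otherwise. Hence $E[\sum_tX_a^t]=E[\sum_tg_a^t]\le B$ for every $a$. Taking expectations in (3),

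$$
E[\rho_i(r)]\le2\gamma B+\frac{N\ln N}{\gamma}.
$$

If $B\ge N\ln N$, the right side equals $3\sqrt{BN\ln N}$. Otherwise $E[\rho_i(r)]\le B\le\sqrt{BN\ln N}$. Sum over $i$. ■

## 5. Conclusion and open problems

Up to an additive $T/m$, the reduction from external to swap regret in both feedback models follows from one telescoping sum. The stationary distribution is needed only to remove that term.

Two questions remain. Claim 8 covers only reductions that divide losses proportionally and compare with the regrets actually incurred. Can a different efficient reduction attain exactly $\sum_iR_i$ by an argument simpler than BM's? Also, WALK restarts its chain at every step. Can the chain be reused, so that a constant number of samples per step gives swap regret $O(\sqrt{TN\log N})$?
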